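\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\floatstyle{ruled}
\newfloat{algorithm}{htb}{alg}
\floatname{algorithm}{Algorithm}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\pos}{\mathrm{pos}}

\title{Manipulating Schulze's Rule Against a Single Rival}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schulze's rule compares every two candidates, and the resulting partial order is used to rank them. It is known that a coalition can decide in polynomial time whether it can make its favorite dominate \emph{all} other candidates. We ask whether it can make its favorite dominate \emph{one} named rival. For unweighted strict rankings of an unbounded number of candidates, we prove that this is NP-complete, already with one manipulator and three other voters. We also determine exactly how well the necessary coalition size can be approximated. Fix the number $n$ of other voters and integers $1\le k\le K$. Distinguishing instances where $k$ manipulators succeed from instances where $K$ manipulators fail is polynomial if $n\le 3K-2k+1$, and NP-hard otherwise. Finally, we show that the unweighted problem is polynomial if a tie with the rival counts as success. With weighted voters and a fixed number $m\ge4$ of candidates, the two complexities are exchanged: dominating the rival is polynomial, and achieving at least a tie is NP-complete.
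\end{abstract}

\section{Introduction}\label{sec:intro}

Voters can sometimes gain by misreporting their preferences. Since the work of Bartholdi, Tovey and Trick~\cite{btt}, voting rules have been compared by how hard it is to find such a report. Usually the manipulators are assumed to want their favorite $c$ to win. A coalition with no hope of winning may still care whether $c$ finishes ahead of a particular rival $d$. For plurality, Borda, Copeland or maximin, this goal needs no thought, since ranking $c$ first and $d$ last is optimal. That observation underlies the standard algorithm for destructive manipulation~\cite{csl}. We study the same goal for Schulze's rule.

Schulze's rule~\cite{schulze} defines a dominance relation on the candidates by comparing strongest paths in the weighted majority graph. The undominated candidates win, and the rest of the relation is used when a ranking is wanted. MTV, for instance, has used the rule to rank music videos~\cite{ms}. The relation is a partial order, and it can be far from a linear one. Arora, Eppstein and Huynh~\cite{aeh} showed that every partial order with a top and a bottom element occurs, even when all margins are distinct.

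The top of this order is easy to manipulate. Parkes and Xia~\cite{px} gave polynomial algorithms for making $c$ the unique winner with one manipulator, and for stopping $d$ from winning. Gaspers, Kalinowski, Narodytska and Walsh~\cite{gknw} solved the unique winner and co-winner problems for any number of unweighted manipulators. They also proved that a coalition seeking a co-winner may as well cast identical votes, which settles the weighted co-winner problem for a bounded number of candidates. M\"uller and Kosub~\cite{mk} gave a polynomial algorithm for weighted voters and any number of candidates.

In~\cite{gknw}, the unique winner and co-winner problems are linked by \emph{resolvability}: one extra vote can turn any co-winner into the unique winner. The authors recall, from~\cite{schulze}, that the construction behind this fact fails for ties among non-winners. This raises several questions. How many votes does it take to resolve such a tie? Can a coalition find those votes? More generally, when can it put $c$ above $d$? To our knowledge these questions have not been studied. The closest work concerns control by deleting candidates. There Menton and Singh~\cite{ms} introduced vertex cuts that destroy all paths in one direction and preserve a path in the other, and Maushagen et al.~\cite{mnnrs} developed the idea further.

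In this paper we show that dominating one rival is NP-complete, although dominating all rivals at once is polynomial. The hardness is as severe as it could be. Suppose that there are $n$ non-manipulators, that all votes are unweighted, and that $k\ge1$ manipulators suffice. A very simple algorithm then succeeds with at most $\lfloor (n+2k+1)/3\rfloor$ manipulators. Whenever this number exceeds $k$, it is NP-hard to guarantee success with even one fewer. In particular, resolving a tie in favor of $c$ takes exactly $\lfloor n/3\rfloor+1$ votes in the worst case. For $n\ge3$ it is NP-hard to tell this worst case from the case where one vote is enough.

The picture changes if the coalition is content with a tie. For unweighted manipulators we prove that the obvious necessary condition is then sufficient. The manipulators may have to cast different votes, however, and this makes the weighted problem NP-complete with four candidates. Table~\ref{tab:summary} summarizes these results.

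\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Goal & Unweighted, & Weighted, & Identical votes\\
 & $m$ unbounded & fixed $m\ge4$ & always suffice\\
\hline
$c$ dominates $d$ & NP-complete & P & yes\\
$d$ does not dominate $c$ & P & NP-complete & no\\
\hline
\end{tabular}
\caption{Manipulation against a single rival, with $m$ candidates.}\label{tab:summary}
\end{table}

\section{Definitions}\label{sec:definitions}

\textbf{Voting systems.}
Let $\mathcal C$ be a set of $m$ candidates. A \emph{vote} is a strict linear order on $\mathcal C$, and a \emph{profile} is a list of votes. In a \emph{weighted} profile each vote has a positive integer weight, written in binary, and counts as that many copies. An \emph{arc} is an ordered pair of distinct candidates. A vote \emph{supports} the arc $(x,y)$ if it ranks $x$ above $y$, and \emph{opposes} it otherwise.

\medskip\noindent
\textbf{Schulze's voting rule.}
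As in~\cite{gknw,px}, we use margins. The \emph{weight} $w(x,y)$ of an arc is the number of votes that support it minus the number that oppose it. Thus $w(y,x)=-w(x,y)$. In a profile of $n$ unweighted votes, all weights lie between $-n$ and $n$ and have the parity of $n$.

Paths are simple, and may use arcs of any sign. The \emph{strength} $w(\pi)$ of a path $\pi$ is the least weight of its arcs. We write $S(x,y)$ for the greatest strength of an $x$-$y$-path, and call a path that attains it \emph{critical}. These values and paths can be computed in polynomial time. Candidate $x$ \emph{dominates} $y$ if $S(x,y)>S(y,x)$, and the two are \emph{tied} if $S(x,y)=S(y,x)$. Dominance is a strict partial order~\cite{schulze}, and its maximal elements are the winners. So $c$ is the unique winner exactly when it dominates everybody else.

\begin{example}\label{exm:tie}
Take $r\ge1$ copies of each of the votes
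\[
d\succ a_1\succ a_2\succ a_3\succ c,\qquad
a_2\succ a_3\succ d\succ c\succ a_1,\qquad
a_3\succ c\succ d\succ a_1\succ a_2 .
\]
The arcs $(a_3,c)$ and $(d,a_1)$ have weight $3r$. The four arcs of the path $(c,a_1,a_2,a_3,d)$ have weight $r$, and so do $(a_2,c)$, $(a_3,a_1)$, $(d,a_2)$ and $(d,c)$. Hence $S(c,d)=S(d,c)=r$, and $c$ and $d$ are tied.\qed
\end{example}

\noindent
\textbf{Strategic behavior.}
An instance consists of the profile of the non-manipulators, two distinct candidates $c$ and $d$, and a list of manipulators. We write $w$ and $S$ for the weights and strengths in the non-manipulators' profile, and $w'$ and $S'$ for their values once the manipulators' votes are added. We consider two goals.
\begin{description}
\item[Strict pairwise manipulation.] Can the manipulators vote so that $S'(c,d)>S'(d,c)$?
\item[Weak pairwise manipulation.] Can the manipulators vote so that $S'(c,d)\ge S'(d,c)$?
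\end{description}
The strict goal says that $c$ is above $d$ in every linear extension of the dominance order. The weak goal says that this holds in some linear extension. They are the pairwise counterparts of the unique winner and co-winner goals.

Each problem has an unweighted version (UCM) and a version in which all voters have given weights (WCM). We write $k$ for the number of manipulators, or for their total weight. Whatever they do, each arc weight changes by at most $k$, and therefore so does each value $S(x,y)$.

\section{Weighted Pairwise Manipulation}\label{sec:wcm}

We begin with the strict goal, and show that the manipulators never need to cast different votes. This is the pairwise analogue of the result of~\cite{gknw} for co-winners. The proof also gives a description of successful manipulations that we use throughout the paper.

A \emph{cut} is a partition $(L,R)$ of $\mathcal C$ with $c\in L$ and $d\in R$. Its \emph{back arcs} are the arcs from $R$ to $L$, and $w(R,L)$ is the largest weight of a back arc. Note that $(d,c)$ is a back arc of every cut. The first lemma is the classical duality between bottleneck paths and cuts~\cite{ef}.

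\begin{lemma}\label{lem:cut}
Every cut satisfies $S(d,c)\le w(R,L)$. A cut for which equality holds exists and can be found in polynomial time.
\end{lemma}
\begin{proof}
Every $d$-$c$-path uses a back arc, which gives the inequality. Now let $R$ consist of $d$ and all candidates reachable from $d$ along arcs of weight greater than $S(d,c)$. Then $c\notin R$, and no arc leaving $R$ has weight greater than $S(d,c)$.
\end{proof}

We call a cut \emph{critical} if $w(R,L)=S(d,c)$. For a $c$-$d$-path $\pi=(v_0,\dots,v_s)$ and a cut $(L,R)$, define the vote
\[
\Lambda(\pi,L,R):\qquad L\setminus\pi\ \succ\ v_0\succ v_1\succ\cdots\succ v_s\ \succ\ R\setminus\pi ,
\]
where the two outer sets are ordered arbitrarily. The triple $(\pi,L,R)$ is a \emph{plan} if $\pi$ contains no back arc. Equivalently, $\pi$ visits all its vertices in $L$ before any of its vertices in $R$. The \emph{deficit} of a plan is $w(R,L)-w(\pi)$.

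\begin{theorem}\label{thm:plan}
Manipulators of total weight $k$ can make $c$ dominate $d$ if and only if some plan has deficit less than $2k$. Given such a plan $(\pi,L,R)$, they succeed by all voting $\Lambda(\pi,L,R)$.
\end{theorem}
\begin{proof}
Suppose that $S'(c,d)>S'(d,c)$ after some manipulation. Take a $c$-$d$-path $\pi$ and a cut $(L,R)$ that are critical for $w'$. Then $w'(\pi)>w'(R,L)$, so no back arc lies on $\pi$, and $(\pi,L,R)$ is a plan. Moreover,
\[
w(R,L)-k\le w'(R,L)<w'(\pi)\le w(\pi)+k ,
\]
so its deficit is less than $2k$.

Conversely, let $(\pi,L,R)$ be a plan with deficit less than $2k$. The vote $\Lambda(\pi,L,R)$ supports every arc of $\pi$. It ranks all of $L$ above all of $R$, so it opposes every back arc. If all manipulators cast this vote, then Lemma~\ref{lem:cut} gives
\[
S'(c,d)\ge w(\pi)+k>w(R,L)-k\ge S'(d,c).\qedhere
\]
\end{proof}

\begin{example}\label{exm:plan}
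In Example~\ref{exm:tie}, every plan has deficit at least $2r$. The only $c$-$d$-path of positive strength is $(c,a_1,a_2,a_3,d)$, of strength $r$. A plan with this path has $a_3\in R$ or $a_1\in L$, so one of the two arcs of weight $3r$ is a back arc. Every other path has strength at most $-r$, while the back arc $(d,c)$ has weight $r$. So $r$ further votes, a third of the original number, cannot resolve the tie in favor of $c$.\qed
\end{example}

\begin{corollary}\label{cor:wcm}
Strict pairwise WCM is in NP, and can be solved in time $2^m$ times a polynomial in the input size. In particular, it is polynomial for a bounded number of candidates.
\end{corollary}
\begin{proof}
A plan with deficit less than $2k$ is a certificate. To find a plan of least deficit, try every cut, delete its back arcs, and compute a strongest $c$-$d$-path in what remains.
\end{proof}

\section{Unweighted Pairwise Manipulation}\label{sec:ucm}

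We now come to the main result. In this section all votes are unweighted, there are $n\ge1$ non-manipulators, and the number of candidates is unbounded. Let $\opt$ be the least number of manipulators who can make $c$ dominate $d$. By Theorem~\ref{thm:plan} this number is finite, and every larger coalition succeeds as well.

\begin{theorem}\label{thm:main}
Fix integers $n\ge1$ and $1\le k\le K$. For instances with $n$ non-manipulators, the problem of distinguishing $\opt\le k$ from $\opt>K$ is
\begin{itemize}\itemsep=0pt
\item solvable in polynomial time if $n\le 3K-2k+1$, and
\item NP-hard if $n\ge 3K-2k+2$.
\end{itemize}
\end{theorem}

A good plan needs a strong path and a light cut that are compatible with each other. Our algorithm makes no attempt to reconcile the two. It tries the best path with a trivial cut, and the best cut with a trivial path. Section~\ref{ss:algorithm} analyzes this algorithm and proves the first half of the theorem. Section~\ref{ss:reduction} proves the second half, and Section~\ref{ss:consequences} draws the consequences for exact manipulation and for ties.

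\subsection{The algorithm}\label{ss:algorithm}

\begin{algorithm}
\caption{\textsc{PathOrCut}}\label{alg:main}
\smallskip
\textbf{Input:} a profile of $n$ votes and candidates $c,d$.\\
\textbf{Output:} a list of votes that makes $c$ dominate $d$.
\begin{enumerate}\itemsep=0pt
\item Compute $p=S(c,d)$ and $q=S(d,c)$. If $p>q$, return the empty list.
\item Let $\pi$ be a critical $c$-$d$-path. Put $\Lambda_1=\Lambda(\pi,\{c\},\mathcal C\setminus\{c\})$ and $h_1=(n-p)/2+1$.
\item Let $(L,R)$ be a critical cut. Put $\Lambda_2=\Lambda((c,d),L,R)$ and $h_2=q+1$.
\item If $h_1\le h_2$, return $h_1$ copies of $\Lambda_1$. Otherwise return $h_2$ copies of $\Lambda_2$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg:main} runs in polynomial time and returns a successful manipulation. If $\opt=0$, it returns no votes. Otherwise the number $h$ of votes returned satisfies
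\[
3h\ \le\ n+3+S(d,c)-S(c,d)\ \le\ n+2\,\opt+1 .
\]
\end{proposition}
\begin{proof}
The running time and the case $\opt=0$ are clear, so let $q\ge p$. Since $p+q\ge w(c,d)+w(d,c)=0$, we have $q\ge0$. Also $p\le n$, and $p$ has the parity of $n$. So $h_1$ and $h_2$ are positive integers.

The triple in Step~2 is a plan, because $\pi$ never returns to $c$. Its deficit is at most $n-p<2h_1$. The triple in Step~3 is also a plan. As $w(c,d)=-w(d,c)\ge-q$, its deficit is at most $2q<2h_2$. By Theorem~\ref{thm:plan}, either output succeeds. Since $h=\min\{h_1,h_2\}$,
\[
3h\le 2h_1+h_2=n+3+q-p .
\]
Finally, $\opt$ manipulators can succeed only if $p+\opt>q-\opt$. The number $q-p$ is even, so $q-p\le2\,\opt-2$. This gives the second inequality.
\end{proof}

The first half of Theorem~\ref{thm:main} follows. Let $n\le3K-2k+1$. If $\opt\le k$, then $3h\le n+2k+1\le3K+2$, and so $h\le K$. If $\opt>K$, then $h>K$.

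\subsection{The reduction}\label{ss:reduction}

Now let $n\ge3K-2k+2$. We reduce from 3-SAT~\cite{karp}. A path will choose first a truth assignment and then one literal in each clause. The cut will forbid inconsistent choices. Encoding a formula by a layered graph in this way is familiar from the problem of finding a path that avoids forbidden pairs~\cite{gmo}. Our task is to obtain exactly the right margins from only $n$ votes. For this we use two votes that cancel outside a prescribed partial order, a standard tool for elections with few voters~\cite{bachmeier}.

\medskip\noindent
\textbf{Items and groups.}
Let $\varphi$ be a 3-CNF formula with at least one variable and at least one clause. We arrange \emph{items} in \emph{layers}, numbered $0,1,\dots,N$ in the following order:
\begin{enumerate}\itemsep=0pt
\item a layer with a single item $\alpha$;
\item for each variable, a layer with two \emph{variable items}, labeled by its two literals;
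\item a layer with a single item $\alpha'$;
\item a layer with a single item $\beta$;
\item for each clause, a layer with one \emph{clause item} for each of its literals, labeled by that literal;
\item a layer with a single item $\beta'$.
\end{enumerate}
The items are also partitioned into \emph{groups}. A group has one \emph{anchor} and any number of \emph{followers}. The item $\alpha$ is an anchor with follower $\alpha'$, and $\beta$ is an anchor with follower $\beta'$. The variable item labeled $\ell$ is an anchor, and its followers are the clause items labeled by the negation of $\ell$. Every follower lies at least two layers after its anchor.

\medskip\noindent
\textbf{Candidates.}
An item $x$ in layer $i$ supplies three candidates $x_1,x_2,x_3$, with \emph{positions} $\pos(x_t)=3i+t$. They belong to the layer and the group of $x$. We call $x_3$ the \emph{key} of $x$, so the keys are the candidates whose position is divisible by $3$. Let $c$ be the key of $\alpha$, and let $d$ be the key of $\beta'$.

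\medskip\noindent
\textbf{Votes.}
We use five different votes.
\begin{itemize}
\item The vote $A$ lists the groups one after another. Within a group it lists the followers and then the anchor. Each item $x$ appears as a consecutive block $x_1\succ x_2\succ x_3$.
\item The vote $A'$ is obtained from $A$ by reversing the order of the groups, and the order of the followers within each group. Anchors stay last in their groups, and the blocks are unchanged.
\item The vote $B$ ranks the candidates by decreasing position.
\item For $s\in\{0,1\}$, the vote $Z_s$ ranks the candidates by decreasing value of $\lfloor(\pos+s)/3\rfloor$. Candidates with the same value are ranked by increasing position.
\end{itemize}
In $B$, $Z_0$ and $Z_1$, candidates of equal position are ordered arbitrarily. The first two votes have the following property.
\begin{itemize}
\item[$(*)$] Both $A$ and $A'$ support $(u,v)$ if and only if either $u$ precedes $v$ in the block of one item, or $u$ belongs to a follower and $v$ belongs to its anchor.
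\end{itemize}

Put $r=K-k+1\ge1$ and $j=k-1\ge0$. Then $r+j=K$ and $3r+j=3K-2k+2\le n$. Let $\varepsilon\in\{0,1\}$ have the parity of $n-3r-j$. The profile consists of
\[
r\text{ copies of each of }A,\ A',\ Z_0,\qquad j\text{ copies of }B,\qquad \varepsilon\text{ copies of }Z_1 ,
\]
and enough pairs of mutually reversed votes to bring the total to $n$. These pairs affect no weight. The construction takes polynomial time.

Two kinds of arcs matter. A \emph{step} is an arc $(x_1,x_2)$, $(x_2,x_3)$ or $(x_3,y_1)$, where $x$ is an item and $y$ is an item in the next layer. A \emph{jump} is an arc $(u,v)$ with $\pos(u)<3t<\pos(v)$ for some integer $t$. Put
\[
p=r-j+\varepsilon .
\]

\begin{claim}\label{cl:weights}
The profile has the following properties.
\begin{enumerate}\itemsep=0pt
\item[(a)] Every step has weight at least $p$.
\item[(b)] Every arc from a layer to a later layer has weight at most $p$.
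\item[(c)] Every jump has weight at most $\varepsilon-K$.
\item[(d)] Every arc between different groups has weight at most $K+\varepsilon$, and $w(d,c)=K+\varepsilon$.
\item[(e)] The arc from the key of a follower to the key of its anchor has weight $p+2K$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) Let $x$ be in layer $i$ and $y$ in layer $i+1$. On $x_1,x_2,x_3,y_1$, the values that define $Z_0$ are $i,\,i,\,i+1,\,i+1$. Those that define $Z_1$ are $i,\,i+1,\,i+1,\,i+1$. Neither of $x,y$ is a follower of the other, so by $(*)$ the votes $A$ and $A'$ disagree on $(x_3,y_1)$. The contributions to the weights are therefore as follows.
\[
\begin{array}{c|cccc|c}
 & A\text{ and }A' & Z_0 & B & Z_1 & \text{total}\\ \hline
(x_1,x_2) & 2r & r & -j & -\varepsilon & p+2(r-\varepsilon)\\
(x_2,x_3) & 2r & -r & -j & \varepsilon & p\\
(x_3,y_1) & 0 & r & -j & \varepsilon & p
\end{array}
\]
Each total is at least $p$, since $r\ge1\ge\varepsilon$.

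(b) Anchors lie in earlier layers than their followers. So by $(*)$, the copies of $A$ and $A'$ together contribute at most $0$ to such an arc. The copies of $B$ contribute $-j$, and those of $Z_0$ and $Z_1$ contribute at most $r+\varepsilon$.

(c) Let $\pos(u)<3t<\pos(v)$. Then $u$ lies in a layer numbered at most $t-1$, and $v$ in a layer numbered at least $t$. So $A$, $A'$ and $B$ contribute at most $-j$, as in~(b). Also $\lfloor\pos(u)/3\rfloor<t\le\lfloor\pos(v)/3\rfloor$, so $Z_0$ opposes $(u,v)$. Hence $w(u,v)\le-j-r+\varepsilon=\varepsilon-K$.

(d) and (e) There are $K+\varepsilon$ copies of $Z_0$, $B$ and $Z_1$ in all. Each of them supports every arc from a key to a key in an earlier layer. On an arc between different groups, $A$ and $A'$ cancel. This proves~(d), as $c$ and $d$ are keys in different groups. On the arc in~(e), $A$ and $A'$ contribute $2r$, so its weight is $2r+K+\varepsilon=p+2K$.
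\end{proof}

\begin{claim}\label{cl:yes}
If $\varphi$ is satisfiable, then $\opt\le k$.
\end{claim}
\begin{proof}
Fix a satisfying assignment. Let $L$ consist of the candidates in the group of $\alpha$ and in the groups whose anchors are labeled by true literals. Let $R$ consist of all other candidates. Then $(L,R)$ is a cut. It splits no group, so $w(R,L)\le K+\varepsilon$ by Claim~\ref{cl:weights}(d).

Choose one item in every layer, taking an item with a true label in each variable layer and each clause layer. Let $\pi$ be the $c$-$d$-path that runs through the chosen items by steps. By Claim~\ref{cl:weights}(a), $w(\pi)\ge p$.

The chosen items up to and including $\alpha'$ lie in $L$. The items $\beta$ and $\beta'$ lie in $R$. So does each chosen clause item, since its anchor is labeled by a false literal. Hence $(\pi,L,R)$ is a plan. Its deficit is at most $K+\varepsilon-p=2j<2k$, and Theorem~\ref{thm:plan} applies.
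\end{proof}

\begin{claim}\label{cl:no}
If $\opt\le K$, then $\varphi$ is satisfiable.
\end{claim}
\begin{proof}
By Theorem~\ref{thm:plan}, there is a plan $(\pi,L,R)$ with $w(R,L)-w(\pi)<2K$.

We first show that $\pi$ selects an item in every layer. Since $(d,c)$ is a back arc, Claim~\ref{cl:weights}(d) gives $w(R,L)\ge K+\varepsilon$. Thus $w(\pi)>\varepsilon-K$, and by Claim~\ref{cl:weights}(c) the path contains no jump. For $0\le i\le N$, let $u_i$ be the first vertex of $\pi$ whose position is at least $3i+3$. It exists because $\pos(d)=3N+3$. We have $u_0=c$. For $i\ge1$ the predecessor of $u_i$ has position less than $3i+3$, so the absence of jumps forces $\pos(u_i)=3i+3$. Thus $u_i$ is the key of an item in layer $i$, and we call this item \emph{selected}. By their definition, the vertices $u_0,\dots,u_N$ occur on $\pi$ in this order.

Next we consider the cut. The path must use an arc from a layer to a later layer, so $w(\pi)\le p$ by Claim~\ref{cl:weights}(b). Hence $w(R,L)<p+2K$, and none of the arcs in Claim~\ref{cl:weights}(e) is a back arc. In other words:
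\begin{itemize}
\item[$(**)$] If the key of an anchor is in $L$, then so are the keys of all its followers.
\end{itemize}
As $c\in L$, the key of $\alpha'$ is in $L$. As $d\in R$, the key of $\beta$ is in $R$. Both $\alpha'$ and $\beta$ are selected, being alone in their layers. Since $\pi$ never passes from $R$ to $L$, the keys of the selected variable items are in $L$, and the keys of the selected clause items are in $R$.

Make the labels of the selected variable items true. Suppose that a selected clause item had a false label. Then its anchor would be a selected variable item, whose key is in $L$. By $(**)$ the key of the clause item would be in $L$ too, a contradiction. So every clause contains a true literal.
\end{proof}

Claims~\ref{cl:yes} and~\ref{cl:no} complete the proof of Theorem~\ref{thm:main}.

\subsection{Consequences}\label{ss:consequences}

Taking $K=k$ in Theorem~\ref{thm:main} classifies the exact problem for every number of voters. Membership in NP was shown in Corollary~\ref{cor:wcm}.

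\begin{corollary}\label{cor:dichotomy}
For fixed $n,k\ge1$, strict pairwise UCM with $n$ non-manipulators and $k$ manipulators is polynomial if $n\le k+1$, and NP-complete if $n\ge k+2$.
\end{corollary}

The smallest hard case has one manipulator and three other voters. The reduction also shows that the exponential factor in Corollary~\ref{cor:wcm} is probably unavoidable. Under the Exponential Time Hypothesis, 3-SAT with $t$ variables and clauses in total cannot be solved in time $2^{o(t)}$~\cite{ipz}. Our elections have $O(t)$ candidates. So the hypothesis rules out time $2^{o(m)}$, even for $n=3$ and $k=1$.

At the other extreme, we obtain the exact counterpart of resolvability for arbitrary pairs of candidates.

\begin{corollary}\label{cor:ties}
If $c$ and $d$ are tied in a profile of $n$ votes, then $\opt\le\lfloor n/3\rfloor+1$. For every fixed $n\ge3$ this bound is attained, and it is NP-hard to distinguish tied instances with $\opt=1$ from tied instances with $\opt=\lfloor n/3\rfloor+1$.
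\end{corollary}
\begin{proof}
For tied candidates, Proposition~\ref{prop:alg} gives $3h\le n+3$, which is the upper bound. Now apply the reduction with $k=1$ and $K=\lfloor n/3\rfloor$. Then $p=K+\varepsilon$. Claim~\ref{cl:weights}(a) and~(b) give $S(c,d)=p$. Claim~\ref{cl:weights}(d) and Lemma~\ref{lem:cut}, with $L$ the group of $\alpha$, give $S(d,c)=K+\varepsilon$. So $c$ and $d$ are tied. By Claims~\ref{cl:yes} and~\ref{cl:no}, we have $\opt=1$ if $\varphi$ is satisfiable, and $\opt=K+1$ if it is not.
\end{proof}

\begin{corollary}\label{cor:ratio}
Algorithm~\ref{alg:main} uses at most $(\lfloor n/3\rfloor+1)\,\opt$ votes. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm guarantees a smaller factor for any fixed $n\ge3$.
\end{corollary}
\begin{proof}
For $\opt\ge1$, Proposition~\ref{prop:alg} gives $3h\le n+3\,\opt$. Hence $h\le\lfloor n/3\rfloor+\opt\le(\lfloor n/3\rfloor+1)\,\opt$. A smaller factor would distinguish the two cases of Corollary~\ref{cor:ties}.
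\end{proof}

\section{Strict vs Weak Pairwise Manipulation}\label{sec:weak}

For winners, the treatment of ties is worth a single vote: $k+1$ manipulators can make $c$ the unique winner exactly when $k$ can make it a co-winner~\cite{gknw}. Corollary~\ref{cor:ties} shows that no such relation holds against a single rival. In this section we show that the two pairwise goals also differ in complexity.

The weak goal clearly requires $S(d,c)-S(c,d)\le2k$. An example in~\cite[Section~5]{gknw} shows that $c$ may fail to be a possible co-winner even when this inequality holds for every rival. Against one rival at a time, however, the inequality is sufficient. The reason is that the path may now use back arcs, as long as they end up with exactly the right weight.

\begin{theorem}\label{thm:weak}
In weak pairwise UCM, $k$ manipulators can succeed if and only if $S(d,c)-S(c,d)\le2k$. In that case their votes can be found in polynomial time.
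\end{theorem}
\begin{proof}
Only sufficiency needs proof. Put $p=S(c,d)$, and let $(L,R)$ be a critical cut. Every back arc has weight at most $p+2k$. Let $\pi=(v_0,\dots,v_s)$ be a critical $c$-$d$-path with as few arcs as possible. Then
\begin{equation}\label{eq:chord}
w(v_a,v_b)<p\qquad\text{whenever } b\ge a+2,
\end{equation}
since otherwise the arc $(v_a,v_b)$ would give a shorter critical path.

Start with $k$ copies of $\Lambda=\Lambda(\pi,L,R)$. Let $X$ be the set of back arcs on $\pi$. A back arc starts in $R$ and ends in $L$, so no two arcs of $X$ are consecutive on $\pi$. The arcs of $X$ are therefore disjoint pairs of candidates, and each pair is adjacent in $\Lambda$.

An arc $(x,y)\in X$ has weight between $p$ and $p+2k$. By parity, $w(x,y)=p+2t$ for an integer $t$ with $0\le t\le k$. Exchange $x$ and $y$ in the first $t$ of the $k$ votes. Do this for every arc of $X$. The exchanges do not affect the order of any other pair. For each $(x,y)\in X$ we obtain
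\[
w'(x,y)=p+2t+(k-t)-t=p+k .
\]
All $k$ votes support the other arcs of $\pi$. Hence $S'(c,d)\ge p+k$.

Now consider a back arc $(x,y)\notin X$. The pair $\{x,y\}$ is never exchanged, as $(y,x)$ is not a back arc. There are two cases.
\begin{itemize}
\item If $\Lambda$ opposes $(x,y)$, then $w'(x,y)=w(x,y)-k\le p+k$.
\item Suppose that $\Lambda$ supports $(x,y)$. Since $x\in R$ is ranked above $y\in L$, we have $x\notin R\setminus\pi$ and $y\notin L\setminus\pi$. So both lie on $\pi$, with $x$ before $y$. They are not consecutive, because $(x,y)\notin X$. By~\eqref{eq:chord}, $w'(x,y)<p+k$.
\end{itemize}
Thus $w'(R,L)\le p+k$, and Lemma~\ref{lem:cut} gives $S'(d,c)\le p+k\le S'(c,d)$.
\end{proof}

The votes in this proof need not be identical. The next example shows that this cannot be avoided.

\begin{example}\label{exm:split}
Let the manipulators have even total weight $k>0$. Take four candidates $c,x,y,d$ with
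\[
w(c,x)=w(y,d)=0,\qquad w(x,y)=k,\qquad w(d,c)=2k,\qquad w(d,x)=w(y,c)=3k .
\]
These weights are even, so McGarvey's construction~\cite{mcgarvey} realizes them with two weighted votes for each positive arc. We claim that the weak goal can be achieved if and only if the manipulators can be divided into two sets of equal weight.

Suppose that the goal is achieved. We have $S'(d,c)\ge w'(d,c)\ge k$. The arcs $(c,d)$, $(c,y)$ and $(x,d)$ remain negative, so the only $c$-$d$-path that can have positive strength is $(c,x,y,d)$. Its strength is at most $w'(c,x)\le k$. It follows that $S'(c,d)=S'(d,c)=k$ and $w'(x,y)\ge k$. On the path $(d,x,y,c)$, the first and last arcs still have weight at least $2k$. So $S'(d,c)=k$ forces $w'(x,y)\le k$. Hence $w'(x,y)=w(x,y)$, and the manipulators who support $(x,y)$ carry exactly half of the weight.

Conversely, let half of the weight vote $c\succ x\succ y\succ d$, and let the other half vote $c\succ y\succ x\succ d$. The path $(c,x,y,d)$ now has strength $k$. For $L=\{c,y\}$ and $R=\{d,x\}$, the back arcs $(d,c)$ and $(x,y)$ have weight $k$, and the other two have weight $-k$. So $S'(c,d)\ge k\ge S'(d,c)$.

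In particular, two manipulators of weight one can succeed, but only with different votes.\qed
\end{example}

Once an even split can be forced, hardness for weighted voters follows from \textsc{Partition}, as in~\cite{csl}.

\begin{theorem}\label{thm:weakwcm}
Weak pairwise WCM is polynomial for $m\le3$ candidates, and NP-complete for every fixed $m\ge4$.
\end{theorem}
\begin{proof}
If $m\le3$, every arc of a $c$-$d$-path starts at $c$ or ends at $d$, so it is not a back arc. In the proof of Theorem~\ref{thm:weak} we then have $X=\varnothing$, and all manipulators vote $\Lambda$. That proof therefore applies to weighted voters, and it suffices to test whether $S(d,c)-S(c,d)\le2k$.

For $m\ge4$ the problem is in NP, since the manipulators' votes are a certificate. The NP-complete problem \textsc{Partition}~\cite{karp} asks whether a list of positive integers with even sum $k$ can be divided into two parts of equal sum. Use these integers as the manipulators' weights in Example~\ref{exm:split}. This is a polynomial reduction for $m=4$.

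For larger $m$, add new candidates $z$ with $w(u,z)=2k$ for all $u\in\{c,x,y,d\}$, and with weight $0$ between new candidates. After any manipulation, every arc from a new candidate to an old one is negative. So no path of positive strength between $c$ and $d$ uses a new candidate, and the analysis of the example is unchanged.
\end{proof}

\section{Conclusions}

We have studied coalitions that want to place their favorite above one rival in Schulze's dominance order. Dominating the rival is a weaker goal than winning outright, yet it is NP-complete as soon as the other voters outnumber an unweighted coalition by two. Unless $\mathrm P=\mathrm{NP}$, no polynomial algorithm has a better worst-case guarantee on the coalition size than choosing between a strongest path and a lightest cut. Achieving at least a tie is easy for unweighted voters, but it can require an exact division of the coalition, which makes it hard for weighted ones.

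These are worst-case results, and they do not show that typical elections are hard to manipulate. They do show that the known algorithms for manipulating Schulze's rule depend on special properties of the top of its order.

\end{document}
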